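\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[Equivalence of Second-order Optimality Conditions]{Exact Criteria for the Equivalence of Second-order Optimality Conditions and Applications in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare three second-order optimality conditions for a lower semicontinuous function on a Hilbert space. Wei and Yao proved them equivalent assuming paraconcavity, twice epi-differentiability, a quasi-relative interior condition and a full domain condition. We show that either one of the first two assumptions is enough, that neither is needed in finite dimensions, that the third can be deleted and that the fourth can be weakened. We then give a necessary and sufficient condition for the equivalence to hold under all quadratic perturbations. It covers all locally paraconcave functions on a Hilbert space and all lower semicontinuous functions on $\R^m$. As applications, we obtain a second-order necessary condition without prox-regularity and a formula for the modulus of quadratic growth.
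\end{abstract}

\maketitle

\section{Introduction}

Variational analysis offers several substitutes for the Hessian of a nonsmooth function (cf. \cite{BS,RW}). One may take limits of second-order difference quotients, or tangents to the graph of the subdifferential, or normals to that graph. Positive definiteness of these three objects gives the second-order optimality conditions of the {\it first}, {\it second} and {\it third kind}. This paper studies when the three conditions agree.

The conditions were compared in $\R^m$ by Eberhard and Wenczel \cite{EW} and by Eberhard and Mordukhovich \cite{EM}, with special attention to paraconcave functions. Wei and Yao \cite{WY} adapted them to a Hilbert space by means of a mixed contingent cone. Their main theorem (Theorem B below) gives the equivalence for functions which are both paraconcave and twice epi-differentiable, provided that a certain normal cone has nonempty quasi-relative interior and the second-order mixed subdifferential has full domain. Later, Chieu, Hien, Nghia and Tuan \cite{CHNT} showed that the second kind need not imply the first, even for convex functions on $\R$. They also recovered a result of \cite{EW}, by which these two kinds agree for prox-regular, subdifferentially continuous and twice epi-differentiable functions on $\R^m$.

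We improve the theorem of Wei and Yao in two ways. Theorem 4.1 proves the equivalence, with equal best constants, under a weaker domain condition together with {\it any one} of local paraconcavity, twice epi-differentiability and finite dimensionality. It also shows that no regularity of the function is needed when the second-order subdifferential built from Fr\'echet normals has full domain. Theorem 4.2 and its corollaries then replace the domain condition by one that is {\it necessary and sufficient} for the equivalence to hold under all quadratic perturbations. For the class of functions treated in \cite{WY}, the exact condition is that the domain contain a closed hyperplane.

Conditions of the third kind have also been studied as necessary conditions for minimality. Chieu, Lee and Yen \cite{CLY} and An and Yen \cite{AY} treated $C^1$ functions under additional assumptions, and Khanh, Khoa, Mordukhovich and Phat \cite{KKMP} treated prox-regular functions on $\R^m$. Our estimates give this necessary condition for every lower semicontinuous function on a Hilbert space. They also lead to a characterization of strict local minimizers of order two.

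Section 2 collects notation and tools. Section 3 establishes relations among the three second-order derivatives. The main theorems, and examples showing their limits, are in Section 4. Section 5 contains the applications and Section 6 concludes.

\section{Preliminaries}

Throughout, $H\ne\{0\}$ is a real Hilbert space with closed unit ball $B_H$ and unit sphere $S_H$. We write $B(x,\delta)$ for open balls, $\wto$ for weak convergence, and $\mathcal S(H)$ for the bounded self-adjoint operators. The polar of a cone $C$ is $C^\circ:=\{v:\ip vh\le0\ \forall h\in C\}$. For a convex set $K$, a point $h\in K$ belongs to ${\rm sqri}K$ if ${\rm cone}(K-h)$ is a closed subspace, and to ${\rm qri}K$ if the closure of this cone is a subspace. In finite dimensions both sets are the relative interior. We put $\inf\emptyset=+\infty$.

Let $g:H\to\R\cup\{+\infty\}$ and $x\in\dom g$. The {\it proximal subdifferential} $\partial_pg(x)$ consists of those $v$ for which there is $\kappa>0$ such that
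$$g(y)\ge g(x)+\ip v{y-x}-\kappa\|y-x\|^2\quad\text{for all $y$ near $x$}.$$
Adding a $C^2$ function to $g$ shifts $\partial_pg$ by its gradient. We call $g$ {\it locally paraconcave} around $x$ if, for some $c>0$, the function $g-\frac c2\|\cdot\|^2$ is finite and concave on a ball centered at $x$. For $\lambda>0$ we set
$$E_\lambda g(y):=\inf_{x}\Big\{g(x)+\frac{\|x-y\|^2}{2\lambda}\Big\},\qquad
d^+g(x;k):=\limsup_{s\downarrow0}\frac{g(x+sk)-g(x)}s .$$

We use four standard facts from \cite[Chapters 1 and 3]{CLSW}: the density theorem, the mean value inequality, the Borwein--Preiss principle and the rule for quadratic inf-convolutions.

\medskip
\noindent{\bf Theorem A.} {\it Let $g:H\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $x\in\dom g$ and $\varepsilon,\lambda>0$.

{\rm(i)} There are $x_n\to x$ with $g(x_n)\to g(x)$ and $\partial_pg(x_n)\ne\emptyset$.

{\rm(ii)} If $y\in H$ and $\rho<g(y)-g(x)$, there are $a\in[x,y]+\varepsilon B_H$ and $v\in\partial_pg(a)$ with $\rho<\ip v{y-x}$.

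{\rm(iii)} If $g(x)<\inf g+\varepsilon^2$, there are $y\in x+2\varepsilon B_H$ and $v\in\partial_pg(y)$ with $\|v\|\le2\varepsilon$.

{\rm(iv)} If $g$ is bounded below, then $E_\lambda g$ is locally Lipschitz. If moreover $v\in\partial_p(E_\lambda g)(y)$, then the infimum defining $E_\lambda g(y)$ is attained at $y-\lambda v$, and $v\in\partial_pg(y-\lambda v)$.}
\medskip

We also use the Robinson--Ursescu theorem (cf. \cite[Section 2.3]{BS}) in the following form. Let $V\subset H$ be a closed subspace, let $W:V\rightrightarrows H$ have closed convex graph, and let $h_0\in\dom W$ satisfy ${\rm cone}(\dom W-h_0)=V$. Then there is $M>0$ such that $W(h)\cap MB_H\ne\emptyset$ for all $h\in V$ near $h_0$.

\section{Second-order derivatives of a lower semicontinuous function}

{\it From now on, $f:H\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $0\in\partial_pf(\bar x)$.} We first recall the derivatives used in \cite{WY}. The {\it second-order lower Dini-directional derivative} is
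$$f''_-(\bar x,0,h):=\liminf_{u\to h,\ t\downarrow0}2f_t(u),\qquad\text{where }\ f_t(u):=\frac{f(\bar x+tu)-f(\bar x)}{t^2}.$$
Note that $\partial_pf_t(u)=t^{-1}\partial_pf(\bar x+tu)$. The {\it mixed contingent cone} $T_M$ of ${\rm gph}(\partial_pf)$ at $(\bar x,0)$ is the set of $(u,v)$ for which there are
$$t_n\to0^+,\quad u_n\to u,\quad v_n\wto v\quad\text{with}\quad v_n\in\partial_pf_{t_n}(u_n).$$
Requiring $v_n\to v$ gives the contingent cone $T\subset T_M$. Put $N_M:=T_M^\circ$. The Fr\'echet normal cone $\hat N$ is the closed convex cone of all $(a,b)$ such that
$$\ip a{x-\bar x}+\ip bv\le o(\|x-\bar x\|+\|v\|)\quad\text{as $(x,v)\to(\bar x,0)$ in ${\rm gph}(\partial_pf)$}.$$
Since weakly convergent sequences are bounded, $\hat N\subset N_M$. Define
\begin{align*}
D^2_Mf(\bar x,0)(u)&:=\{v:(u,v)\in T_M\},&\partial^2_Mf(\bar x,0)(h)&:=\{z:(z,-h)\in N_M\},\\
D^2f(\bar x,0)(u)&:=\{v:(u,v)\in T\},&\hat\partial^2f(\bar x,0)(h)&:=\{z:(z,-h)\in\hat N\}.
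\end{align*}
We abbreviate
\begin{gather*}
q:=\tfrac12f''_-(\bar x,0,\cdot),\qquad D:=D^2_Mf(\bar x,0),\\
W(h):=-\partial^2_Mf(\bar x,0)(-h),\qquad \hat W(h):=-\hat\partial^2f(\bar x,0)(-h).
\end{gather*}
The graphs of $\hat W$ and $W$ are closed convex cones, $\hat W(h)\subset W(h)$, and
\begin{equation}\label{polar}
w\in W(h)\iff\ip hv\le\ip wu\quad\forall(u,v)\in\cco T_M.
\end{equation}

The function $f$ is {\it twice epi-differentiable} at $\bar x$ for $0$ in the sense of Painlev\'e--Kuratowski if, for all $u\in H$ and $t_n\to0^+$, there are $u_n\to u$ with $f_{t_n}(u_n)\to q(u)$. It is so in the sense of Mosco if, in addition, $\liminf f_{t_n}(u_n)\ge q(u)$ whenever $t_n\to0^+$ and $u_n\wto u$.

All these notions are local. In the proofs we therefore take $\bar x=0$ and $f(0)=0$, and redefine $f$ as $+\infty$ outside a small closed ball. Then $f$ is bounded below and, for some $r>0$,
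\begin{equation}\label{low}
f_t\ge-\tfrac r2\|\cdot\|^2\ \ (t>0)\qquad\text{and}\qquad q\ge-\tfrac r2\|\cdot\|^2\quad\text{on }H.
\end{equation}
The function $q$ is lower semicontinuous and positively homogeneous of degree two, and $q(0)=0$.

\medskip
\noindent{\bf Definition 3.1.} {\it We say that $f$ has property {\rm(R)} if $\partial_pq(u)\subset\cco D(u)$ for all $u\in H$.}
\medskip

Propositions 3.3--3.5 will verify (R) in four situations. We begin by integrating the inequality in \eqref{polar}.

\begin{pro}
Let $g:H\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, $u,h,w\in H$ and $\varepsilon\ge0$. Suppose that $\ip hv\le\ip wy+\varepsilon$ for all $y$ in a neighborhood of $[u,u+h]$ and all $v\in\partial_pg(y)$. Then
$$g(u+h)\le g(u)+\ip w{u+\tfrac12h}+\varepsilon.$$
\end{pro}

\begin{proof}
We may assume $g(u)<+\infty$. Put $u_j:=u+\frac jmh$ for $0\le j\le m$. By Theorem A(ii) and induction on $j$, each $g(u_j)$ is finite and
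$$g(u_{j+1})-g(u_j)\le\frac1m\Big(\max_{y\in[u_j,u_{j+1}]}\ip wy+\varepsilon\Big).$$
Sum over $j<m$ and let $m\to\infty$.
\end{proof}

The next proof passes to a Moreau envelope and replaces $h$ by $h+\lambda w$. This device was used for prox-regular functions in \cite[Theorem 4.3]{KKMP}, where the envelope is $C^{1,1}$. Here the envelope need not be differentiable.

\begin{pro}
Let $w\in\hat W(h)$ and $t_n\to0^+$, and let $\{u_n\}$ be bounded with $\sup_nf_{t_n}(u_n)<+\infty$. Then there are $y_n\in H$ such that
$$\|y_n-u_n-h\|\to0\quad\text{and}\quad f_{t_n}(y_n)\le f_{t_n}(u_n)+\ip w{u_n+\tfrac12h}+o(1).$$
\end{pro}

\begin{proof}
Fix $R>\sup_n\|u_n\|+\|h\|+\|w\|$ and $0<\lambda\le\min\{1,\frac1{4r}\}$. Let $\|y\|<R$, $v\in\partial_p(E_\lambda f_{t_n})(y)$ and $x:=y-\lambda v$. By Theorem A(iv) and \eqref{low}, we have $v\in\partial_pf_{t_n}(x)$ and
$$-r\|y\|^2+\Big(\frac1{2\lambda}-r\Big)\|x-y\|^2\le E_\lambda f_{t_n}(y)\le\frac{\|y\|^2}{2\lambda}.$$
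Hence $\|x-y\|\le\sqrt3R$, so $(x,v)$ lies in a bounded set independent of $n$ and $y$. Now $(t_nx,t_nv)\in{\rm gph}(\partial_pf)$ and $(-w,h)\in\hat N$. Thus there are numbers $\varepsilon_n(\lambda)\ge0$, independent of $(y,v)$ and tending to $0$ as $n\to\infty$, such that $\ip hv\le\ip wx+\varepsilon_n(\lambda)$. With $h_\lambda:=h+\lambda w$, this reads
$$\ip{h_\lambda}v\le\ip wy+\varepsilon_n(\lambda).$$
Proposition 3.1 and the inequality $E_\lambda f_{t_n}\le f_{t_n}$ give
$$E_\lambda f_{t_n}(u_n+h_\lambda)\le f_{t_n}(u_n)+\ip w{u_n+\tfrac12h_\lambda}+\varepsilon_n(\lambda).$$
Choose $\lambda_n\to0^+$ so slowly that $\varepsilon_n(\lambda_n)\to0$, and put $a_n:=u_n+h_{\lambda_n}$. There are then $y_n$ with
$$f_{t_n}(y_n)+\frac{\|y_n-a_n\|^2}{2\lambda_n}\le f_{t_n}(u_n)+\ip w{u_n+\tfrac12h}+o(1).$$
The right side is bounded above. By \eqref{low}, the left side is at least $-r\|a_n\|^2+(\frac1{2\lambda_n}-r)\|y_n-a_n\|^2$. Therefore $\|y_n-a_n\|\to0$, and both assertions follow.
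\end{proof}

\begin{them}
Suppose either that $w\in\hat W(h)$, or that $w\in W(h)$ and $f$ has property {\rm(R)}. Then
\begin{equation}\label{trans}
q(u+h)\le q(u)+\ip w{u+\tfrac12h}\quad\forall u\in H,
\end{equation}
and
\begin{equation}\label{sand}
2q(h)\le\ip wh\le2q(-h).
\end{equation}
In particular, without any further assumption on $f$,
\begin{equation}\label{sand2}
f''_-(\bar x,0,-h)\le\ip zh\le f''_-(\bar x,0,h)\quad\forall h\in H,\ \forall z\in\hat\partial^2f(\bar x,0)(h).
\end{equation}
\end{them}

\begin{proof}
For \eqref{trans} we may assume $q(u)<+\infty$. In the first case, apply Proposition 3.2 to sequences $t_n\to0^+$ and $u_n\to u$ with $f_{t_n}(u_n)\to q(u)$. In the second case, (R) and \eqref{polar} allow us to apply Proposition 3.1 with $g=q$ and $\varepsilon=0$. Taking $u=0$ and $u=-h$ in \eqref{trans} gives \eqref{sand}. Applying \eqref{sand} to $-z\in\hat W(-h)$ gives \eqref{sand2}.
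\end{proof}

\noindent{\bf Remark 3.1.} The upper estimate in \eqref{sand2} was obtained in \cite[Proposition 4.2]{WY}, for $\partial^2_Mf$, when $f$ is Mosco twice epi-differentiable and $q$ has a limiting subgradient at $h$. The two estimates together show that, under (R),
\begin{equation}\label{two}
w\in W(h),\ w'\in W(-h)\ \Longrightarrow\ \ip wh=\ip{w'}{-h}=2q(h).
\end{equation}
Indeed, $2q(h)\le\ip wh\le2q(-h)\le\ip{w'}{-h}\le2q(h)$.

\begin{coro}
Let $F=\hat W$, or let $F=W$ and assume {\rm(R)}. Suppose that $q$ is finite on $H$ and that $\dom F$ contains a closed subspace $Y$. Then there is $A\in\mathcal S(H)$ such that $F(h)=\{Ah\}$ for $h\in Y$ and $q-\frac12\ip{A\,\cdot}{\cdot}$ is invariant under translations by $Y$.
\end{coro}

\begin{proof}
Let $h\in Y$, $w\in F(h)$ and $w'\in F(-h)$. Two applications of \eqref{trans} give
$$-\ip{w'}{u+\tfrac12h}\le q(u+h)-q(u)\le\ip w{u+\tfrac12h}\quad\forall u\in H.$$
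As $u$ is arbitrary, $w'=-w$ and both inequalities are equalities. So $F|_Y$ is a single-valued odd map $A_0$ whose graph is a closed convex cone. Such a map is linear and bounded. For $h,k\in Y$ we get $\ip{A_0h}k=q(h+k)-q(h)-q(k)$, which is symmetric in $h$ and $k$. If $P$ is the orthogonal projection onto $Y$, then $A:=A_0P+(A_0P)^*-PA_0P$ is a self-adjoint extension of $A_0$. The identity $q(u+h)-q(u)=\ip{Ah}{u+\frac12h}$ is the asserted invariance.
\end{proof}

We say that $\partial_pf$ is {\it calm} at $\bar x$ if there are $L,\delta>0$ such that $\|v\|\le L\|x-\bar x\|$ for all $x\in B(\bar x,\delta)$ and $v\in\partial_pf(x)$.

\begin{pro}
{\rm(i)} If $f$ is locally paraconcave around $\bar x$, then $\partial_pf$ is calm at $\bar x$.

{\rm(ii)} If $\partial_pf$ is calm at $\bar x$ with constant $L$, then $q$ is finite, $f$ has property {\rm(R)}, and $\emptyset\ne D(u)\subset L\|u\|B_H$ for all $u$. Moreover, each $D(u)$ contains some $v$ with $\ip vu\ge2q(u)$.
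\end{pro}

\begin{proof}
(i) Let $f-\frac c2\|\cdot\|^2$ be concave on $B(0,2\delta)$. On this ball, $f(x)+f(-x)\le c\|x\|^2$, so $f(x)\le(c+\frac r2)\|x\|^2$. In particular $\partial_pf(0)=\{0\}$. A proximal subgradient of a concave function is a supergradient, whence
\begin{equation}\label{super}
f(y)\le f(x)+\ip v{y-x}+\tfrac c2\|y-x\|^2\quad\forall x,y\in B(0,2\delta),\ \forall v\in\partial_pf(x).
\end{equation}
For $0<\|x\|<\delta$ and $v\ne0$, take $y:=x-\|x\|v/\|v\|$. Since $f(y)\ge-2r\|x\|^2$, we obtain $\|v\|\le\frac12(3c+5r)\|x\|$.

(ii) By Theorem A(ii), $f_t$ is finite and $LR$-Lipschitz on $B(0,R)$ when $tR<\delta$. Hence $q(u)=\liminf_{t\downarrow0}f_t(u)$, and this is finite. The bound on $D(u)$ follows from the weak lower semicontinuity of the norm.

Fix $u,k\in H$ and choose $s_n\downarrow0$ realizing $d^+q(u;k)$. There are $t_n\to0^+$ such that
$$f_{t_n}(u)<q(u)+s_n^2\quad\text{and}\quad f_{t_n}(u+s_nk)>q(u+s_nk)-s_n^2,$$
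because the first inequality holds for some arbitrarily small $t$ and the second for all small $t$. Theorem A(ii) provides $u_n\to u$ and $v_n\in\partial_pf_{t_n}(u_n)$ with
$$s_n\ip{v_n}k>q(u+s_nk)-q(u)-2s_n^2.$$
By calmness, a subsequence of $\{v_n\}$ converges weakly. Its limit $v$ lies in $D(u)$ and satisfies $\ip vk\ge d^+q(u;k)$. For $k=u$ this says $\ip vu\ge2q(u)$. Finally, if $\zeta\in\partial_pq(u)$, then $\ip\zeta k\le d^+q(u;k)\le\sup_{v\in D(u)}\ip vk$ for every $k$. By separation, $\zeta\in\cco D(u)$.
\end{proof}

The following is a variant of the usual approximation of subgradients under epi-convergence. Its Mosco case is contained in \cite[Proposition 4.1]{WY}.

\begin{pro}
Suppose that, for some $c\ge0$,
\begin{equation}\label{weak}
\liminf_{n\to\infty}\big(f_{t_n}(y_n)+c\|y_n-y\|^2\big)\ge q(y)\quad\text{whenever }t_n\to0^+,\ y_n\wto y.
\end{equation}
Then $\partial_pq(u)\subset D^2f(\bar x,0)(u)$ for all $u$, and so {\rm(R)} holds. This applies with $c=0$ if $\dim H<\infty$, or if $f$ is Mosco twice epi-differentiable at $\bar x$ for $0$.
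\end{pro}

\begin{proof}
Let $v\in\partial_pq(u)$. By \eqref{low}, there is $\kappa\ge c+r$ such that
$$q(y)-\ip v{y-u}+\kappa\|y-u\|^2\ge q(u)\quad\forall y\in H.$$
Choose $t_n\to0^+$ and $u_n\to u$ with $f_{t_n}(u_n)\to q(u)$, and put
$$g_n(y):=f_{t_n}(y)-\ip v{y-u}+(\kappa+1)\|y-u\|^2.$$
By \eqref{low}, the $g_n$ have a common coercive quadratic minorant. Take $y_n$ with $g_n(y_n)<\inf g_n+n^{-2}$. Then $\limsup g_n(y_n)\le\lim g_n(u_n)=q(u)$, so we may assume $y_n\wto y$. Since $\|y_n-u\|^2=\|y_n-y\|^2+\|y-u\|^2+o(1)$, \eqref{weak} gives
$$\liminf_{n\to\infty}\big(g_n(y_n)-\|y_n-u\|^2\big)\ge q(y)-\ip v{y-u}+\kappa\|y-u\|^2\ge q(u).$$
Hence $y_n\to u$. By Theorem A(iii), there are $y_n'\to u$ and $\zeta_n\in\partial_pg_n(y_n')$ with $\zeta_n\to0$. The vectors $\zeta_n+v-2(\kappa+1)(y_n'-u)$ belong to $\partial_pf_{t_n}(y_n')$ and converge strongly to $v$.
\end{proof}

\begin{pro}
Suppose that $\dom\hat\partial^2f(\bar x,0)=H$. Then {\rm(R)} holds, and there is $A\in\mathcal S(H)$ such that $f''_-(\bar x,0,h)=\ip{Ah}h$ for all $h$ and
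$$D^2f(\bar x,0)=D^2_Mf(\bar x,0)=\hat\partial^2f(\bar x,0)=\partial^2_Mf(\bar x,0)=A.$$
\end{pro}

\begin{proof}
By \eqref{sand}, $q$ is finite. Corollary 3.1 with $Y=H$ gives $\hat W=A$ and $q=\frac12\ip{A\,\cdot}{\cdot}$. We verify \eqref{weak} with $c=\frac r2$. Let $t_n\to0^+$ and $u_n\wto u$. Passing to a subsequence that realizes the lower limit, we may assume that $f_{t_n}(u_n)$ is bounded above. Proposition 3.2 with $h=-u$ and $w=-Au$, together with \eqref{low}, yields
$$-\tfrac r2\|u_n-u\|^2\le f_{t_n}(u_n)-\ip{Au}{u_n-\tfrac12u}+o(1)=f_{t_n}(u_n)-q(u)+o(1),$$
as required. By Proposition 3.4, (R) holds and $Au\in D^2f(\bar x,0)(u)\subset D(u)$. Conversely, if $v\in D(u)$, then \eqref{polar} gives $\ip hv\le\ip{Ah}u$ for all $h$, so $v=Au$. Thus $T=T_M={\rm gph}A$, and $W=A$ by \eqref{polar}.
\end{proof}

\section{Equivalence of second-order optimality conditions}

We express the conditions of \cite[Definition 4.2]{WY} through their best constants. In finite dimensions they are the conditions of \cite{EW,EM}.

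\medskip
\noindent{\bf Definition 4.1.} {\it Put
\begin{align*}
\beta_1(f)&:=\inf\{f''_-(\bar x,0,h):h\in S_H\},\\
\beta_2(f)&:=\inf_{h\in S_H\cap\dom D^2_Mf(\bar x,0)}\ \sup\{\ip zh:z\in D^2_Mf(\bar x,0)(h)\},\\
\beta_3(f)&:=\inf\{\ip zh:h\in S_H,\ z\in\partial^2_Mf(\bar x,0)(h)\}.
\end{align*}
For $j=1,2,3$, the function $f$ satisfies the second-order optimality condition of the $j$-th kind at $\bar x$ if $\beta_j(f)>0$.}
\medskip

Note that $\beta_3(f)=\inf\{\ip wh:h\in S_H,\ w\in W(h)\}$. The result to be improved is \cite[Theorem 4.3]{WY}.

\medskip
\noindent{\bf Theorem B.} {\it Assume that $f$ is paraconcave, continuous at $\bar x$ and Mosco twice epi-differentiable at $\bar x$ for $0$. If ${\rm qri}N_M\ne\emptyset$ and $\dom\partial^2_Mf(\bar x,0)=H$, then the three conditions are equivalent.}
\medskip

Our first main result contains it.

\begin{them}
Suppose that $f$ has property {\rm(R)}. This is so in each of the following cases:

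{\rm(a)} $f$ is locally paraconcave around $\bar x$ or, more generally, $\partial_pf$ is calm at $\bar x$;

{\rm(b)} $f$ is Mosco twice epi-differentiable at $\bar x$ for $0$;

{\rm(c)} $\dim H<\infty$;

{\rm(d)} $\dom\hat\partial^2f(\bar x,0)=H$.

\noindent Then $\beta_1(f)\le\beta_3(f)$, and in case {\rm(a)} one has $\beta_1(f)\le\beta_2(f)\le\beta_3(f)$. If
\begin{equation}\label{dom}
\dom D^2_Mf(\bar x,0)\subset\dom\partial^2_Mf(\bar x,0)\cap\big(-\dom\partial^2_Mf(\bar x,0)\big),
\end{equation}
then $\beta_1(f)=\beta_2(f)=\beta_3(f)$, so the three conditions are equivalent. Inclusion \eqref{dom} holds whenever $\dom\partial^2_Mf(\bar x,0)=H$, and thus always in case {\rm(d)}.
\end{them}

\begin{proof}
Propositions 3.3--3.5 give (R) in the four cases, and \eqref{sand} gives $\beta_1\le\beta_3$. In case (a), Proposition 3.3(ii) gives $\beta_1\le\beta_2$ and $\dom D=H$. For $h\in S_H$ and $w\in W(h)$, \eqref{polar} then yields $\beta_2\le\sup_{v\in D(h)}\ip vh\le\ip wh$. Hence $\beta_2\le\beta_3$.

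Now assume \eqref{dom}. Let $v\in D(h)$, and choose $w\in W(h)$ and $w'\in W(-h)$. By \eqref{polar}, $\ip{w'}{-h}\le\ip vh\le\ip wh$. So \eqref{two} implies
$$\ip vh=\ip wh=2q(h).$$
Therefore $\beta_3\le\beta_2=\inf\{2q(h):h\in S_H\cap\dom D\}$. If $h\in S_H\cap\dom q$, then Theorem A(i) and (R) give $h_n\in\dom D$ with $h_n\to h$ and $q(h_n)\to q(h)$. Since $\dom D$ is a cone, $\beta_2\le2q(h_n)/\|h_n\|^2\to2q(h)$. Thus $\beta_3\le\beta_2\le\beta_1\le\beta_3$.
\end{proof}

\noindent{\bf Remark 4.1.} Condition \eqref{dom} allows unbounded Hessians. For $f(x)=\frac12\sum kx_k^2$ on $l^2$ and $\bar x=0$, case (b) applies and both domains equal $\{h:\sum k^2h_k^2<\infty\}$. In case (d), Proposition 3.5 shows that the equivalence extends to the conditions in their original form, with $D^2f$ and $\hat\partial^2f$ in place of the mixed derivatives.
\medskip

We turn to necessity. For a single function, the three constants may have the same sign by accident. We therefore ask when the equivalence holds for all the functions
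$$f^Q(x):=f(x)+\tfrac12\ip{Q(x-\bar x)}{x-\bar x},\qquad Q\in\mathcal S(H).$$
Passing from $f$ to $f^Q$ replaces $q$, $D$ and $W$ by $q+\frac12\ip{Q\,\cdot}{\cdot}$, $D+Q$ and $W+Q$. It preserves (R), calmness and \eqref{dom}. So the hypotheses of Theorem B, and those of Theorem 4.1 with \eqref{dom}, give the equivalence for every $f^Q$. Also $\beta_j(f^{Q+sI})=\beta_j(f^Q)+s$ for $s\in\R$. Put
$$K:=\dom W=-\dom\partial^2_Mf(\bar x,0)\qquad\text{and}\qquad C:=\overline K.$$
Both sets are convex cones.

\begin{pro}
Assume {\rm(R)}, and suppose that the condition of the third kind implies that of the first kind for every $f^Q$. Then $\beta_1(f^Q)=\beta_3(f^Q)$ for all $Q$. Moreover, for each $h\in S_H\cap\dom q$ there are $h_n\in S_H$ and $w_n\in W(h_n)$ such that
\begin{equation}\label{approx}
\{h_n\}\text{ converges to $h$ or to $-h$},\qquad\limsup_{n\to\infty}\ip{w_n}{h_n}\le2q(h).
\end{equation}
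In particular, $\dom q\subset C\cup(-C)$.
\end{pro}

\begin{proof}
We know that $-\infty<\beta_1(f^Q)\le\beta_3(f^Q)$. If the last inequality were strict, the perturbation $Q-\beta_1(f^Q)I$ would contradict the hypothesis. Now let $Q_nu:=n(u-\ip huh)$. Then $\beta_3(f^{Q_n})=\beta_1(f^{Q_n})\le2q(h)$, so there are $h_n\in S_H$ and $w_n\in W(h_n)$ with
$$\ip{w_n}{h_n}+n\big(1-\ip h{h_n}^2\big)\le2q(h)+\tfrac1n.$$
By \eqref{sand} and \eqref{low}, $\ip{w_n}{h_n}\ge-r$. Hence $\ip h{h_n}^2\to1$, and a subsequence satisfies \eqref{approx}.
\end{proof}

Our second main result shows that the equivalence forces $f''_-(\bar x,0,\cdot)$ to be a quadratic form on $C$. When $\dim H<\infty$, its two assumptions hold for every $f$.

\begin{them}
Assume {\rm(R)} and ${\rm sqri}(\dom\partial^2_Mf(\bar x,0))\ne\emptyset$. The following statements are equivalent:

{\rm(i)} for every $f^Q$, the condition of the third kind implies that of the first kind;

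{\rm(ii)} $\beta_1(f^Q)=\beta_3(f^Q)$ for all $Q\in\mathcal S(H)$;

{\rm(iii)} there is $A\in\mathcal S(H)$ such that
\begin{equation}\label{Q1}
f''_-(\bar x,0,h)\ \begin{cases}=\ip{Ah}h,&h\in C,\\ \ge\ip{Ah}h,&h\in-C,\\ =+\infty,&h\notin C\cup(-C),\end{cases}
\end{equation}
and
\begin{equation}\label{Q2}
v-Au\in C^\circ\quad\text{whenever }(u,v)\in\cco T_M\text{ and }u\in C-C.
\end{equation}
When these hold, all three conditions are equivalent for every $f^Q$ if and only if $m(h):=\sup_{v\in D(h)}\ip vh$ equals $+\infty$ for each $h\in\dom D$ outside $C\cup(-C)$.
\end{them}

\begin{proof}
Take $h_0\in{\rm sqri}K$. The closed subspace $V:={\rm cone}(K-h_0)$ contains $-h_0$, and hence contains $K$. By the Robinson--Ursescu theorem, the interior $\Omega$ of $K$ relative to $V$ is nonempty, and $W$ has a bounded selection near each point of $\Omega$. Since $K$ is a convex cone,
$$\overline\Omega=C,\qquad\Omega+C\subset\Omega,\qquad\Omega-\Omega=C-C=V.$$
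Define
$$\sigma(u,h):=\inf\{\ip wu:w\in W(h)\},\qquad(u,h)\in\Omega\times K.$$
This function is positively homogeneous in each variable, superadditive in $u$ and subadditive in $h$. The bounded selections show that $\sigma$ is locally bounded above on $\Omega\times\Omega$ and, by \eqref{sand}, that $q$ is locally bounded above on $\Omega$. If $s>0$ and $u-sh\in\Omega$, then \eqref{trans}, applied at $u-sh$ with increment $2sh$, gives
$$2s\,\sigma(u,h)\ge q(u+sh)-q(u-sh).$$
In view of \eqref{low}, $\sigma$ is thus finite on $\Omega\times K$ and locally bounded on $\Omega\times\Omega$. Being concave in $u$ and convex in $h$, it is locally Lipschitz on $\Omega\times\Omega$.

The equivalence of (i) and (ii) follows from Proposition 4.1.

(i)$\Rightarrow$(iii): We first show that
\begin{equation}\label{diag}
\sigma(h,h)=2q(h)\quad\forall h\in\Omega.
\end{equation}
Both sides vanish if $h=0$, so let $\|h\|=1$. By \eqref{sand}, $2q(h)\le\sigma(h,h)$. Take sequences as in \eqref{approx}. If $h_n\to h$, the reverse inequality follows from the continuity of $\sigma$. If $h_n\to-h$, then $0\in\Omega+C\subset\Omega$. In that case $K=V$, and \eqref{two} gives \eqref{diag}.

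Next we prove that $\sigma$ is symmetric on $\Omega\times\Omega$. Fix $u,h\in\Omega$ and put $d:=d^+q(u;h)$. This number is finite, because $q|_\Omega$ is locally Lipschitz by \eqref{diag}. From \eqref{trans},
\begin{equation}\label{dini}
d^+q(u;k)\le\sigma(u,k)\quad\forall k\in K.
\end{equation}
For $s,\tau>0$ we have $q(u+\tau(u+sh))=(1+\tau)^2q(u+\frac{s\tau}{1+\tau}h)$. Letting $\tau\downarrow0$ shows that $d^+q(u;u+sh)=2q(u)+sd$. By \eqref{diag}, superadditivity and \eqref{dini},
\begin{align*}
2q(u+sh)&\ge\sigma(u,u+sh)+s\,\sigma(h,u+sh)\\
&\ge2q(u)+sd+s\,\sigma(h,u+sh).
\end{align*}
Subtract $2q(u)$, divide by $s$ and take the upper limit as $s\downarrow0$. This gives $2d\ge d+\sigma(h,u)$. Hence $\sigma(h,u)\le d\le\sigma(u,h)$, and symmetry follows on exchanging $u$ and $h$.

By symmetry, $\sigma$ is both subadditive and superadditive in each variable on $\Omega$. It therefore extends from $\Omega\times\Omega$ to a symmetric bilinear form on $V=\Omega-\Omega$. This form is bounded on a nonempty open set, so it is continuous. Thus there is $A\in\mathcal S(H)$ with $\sigma(u,h)=\ip{Au}h$ on $\Omega\times\Omega$.

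Fix $k_0\in\Omega$ and $w_0\in W(k_0)$. If $w\in W(k)$ and $s>0$, then $k+sk_0\in\Omega$, and so
$$\ip{w+sw_0}{k+sk_0}\ge\ip{A(k+sk_0)}{k+sk_0}.$$
Letting $s\downarrow0$ gives $\ip wk\ge\ip{Ak}k$. By \eqref{approx}, it follows that $2q(h)\ge\ip{Ah}h$ for all $h\in H$. Equality holds on $\Omega$ by \eqref{diag}, and then on $C$ by lower semicontinuity. Together with Proposition 4.1, this proves \eqref{Q1}.

Observe that \eqref{Q1} implies $Ah\in\partial_pq(h)$ for $h\in C$. So, by (R), it implies
\begin{equation}\label{AinD}
Ah\in\cco D(h)\quad\forall h\in C.
\end{equation}
Let $(u,v)\in\cco T_M$ with $u\in V$, and choose $k\in\Omega$ with $u+k\in\Omega$. By \eqref{AinD}, $(u+k,v+Ak)$ lies in the convex cone $\cco T_M$. Hence \eqref{polar} gives
$$\ip h{v+Ak}\le\sigma(u+k,h)=\ip{A(u+k)}h\quad\forall h\in\Omega.$$
This proves \eqref{Q2}.

(iii)$\Rightarrow$(ii): Let $h\in\Omega$. The function $\sigma(h,\cdot)$ is sublinear on $K$ and continuous at $h$, so it has a subgradient $v\in V$ there. Thus $\ip vk\le\sigma(h,k)$ for all $k\in K$, with equality at $k=h$. In particular $\ip kv\le\ip wh$ whenever $w\in W(k)$, that is, $(h,v)\in N_M^\circ=\cco T_M$. By \eqref{Q2}, $\sigma(h,h)=\ip vh\le\ip{Ah}h$. Using $\overline\Omega=C$ and \eqref{Q1}, we get
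\begin{equation}\label{value}
\beta_3(f^Q)\le\inf_{h\in C\cap S_H}\ip{(A+Q)h}h=\beta_1(f^Q).
\end{equation}
The reverse inequality is part of Theorem 4.1.

It remains to prove the last assertion. By \eqref{Q2} and \eqref{AinD}, we have $C\subset\dom D$ and $m(h)=\ip{Ah}h$ on $C$. By \eqref{Q2}, $m(h)\ge\ip{Ah}h$ on $(-C)\cap\dom D$. If $m=+\infty$ on the rest of $\dom D$, then $\beta_2(f^Q)$ equals the infimum in \eqref{value}. Otherwise, there is $h\in S_H\cap\dom D$ outside $C\cup(-C)$ with $m(h)$ finite. For $Q_n$ as in the proof of Proposition 4.1, we have $\beta_2(f^{Q_n})\le m(h)$, whereas $\beta_1(f^{Q_n})\to+\infty$ by \eqref{value}. So the equivalence fails for $Q=Q_n-m(h)I$ with $n$ large.
\end{proof}

For paraconcave functions, no interiority assumption is needed and the criterion is simpler.

\begin{coro}
Let $f$ be locally paraconcave around $\bar x$ or, more generally, let $\partial_pf$ be calm at $\bar x$. The three conditions are equivalent for every $f^Q$ if and only if there are $A\in\mathcal S(H)$ and $e\in S_H$ such that
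\begin{equation}\label{rank}
D^2_Mf(\bar x,0)(u)\subset Au+\R_+e\quad\forall u\in H,\qquad f''_-(\bar x,0,-e)\ge\ip{Ae}e.
\end{equation}
In that case $\dom\partial^2_Mf(\bar x,0)$ is either $H$ or a closed half-space, and $\beta_j(f^Q)=\inf_{h\in S_H}\ip{(A+Q)h}h$ for $j=1,2,3$.
\end{coro}

\begin{proof}
Let $w\in W(h)$. By Proposition 3.3, there is $v\in D(-w)$ with $\|v\|\le L\|w\|$. Then \eqref{polar} gives $\ip hv\le-\|w\|^2$, so $\|w\|\le L\|h\|$. As the graph of $W$ is weakly closed, it follows that $K=C$.

Assume the equivalence. Since $q$ is finite, Proposition 4.1 gives $C\cup(-C)=H$. If $C\ne H$, take $e\in C^\circ\cap S_H$. A vector $h$ with $\ip eh<0$ is not in $-C$, so it is in $C$. Hence $C=\{h:\ip eh\le0\}$. If $C=H$, take any $e\in S_H$. In both cases ${\rm sqri}K\ne\emptyset$, $C-C=H$ and $C^\circ\subset\R_+e$. So Theorem 4.2 yields \eqref{rank}.

Conversely, assume \eqref{rank}. Replacing $f$ by $f^{-A}$, we may take $A=0$. By \eqref{polar}, $0\in W(h)$ whenever $\ip eh\le0$. Thus $\beta_3(f^Q)\le\inf_{h\in S_H}\ip{Qh}h$. Given $u\in H$, choose $s>\|u\|$ and apply \eqref{trans} with $h=-se-u$ and $w=0$. This gives $q(u)\ge q(-se)\ge0$, and so $\beta_1(f^Q)\ge\inf_{h\in S_H}\ip{Qh}h$. The inequalities $\beta_1\le\beta_2\le\beta_3$ of Theorem 4.1 finish the proof.
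\end{proof}

For the functions considered in Theorem B, we obtain the exact replacement of its last two assumptions.

\begin{coro}
Let $f$ be locally paraconcave around $\bar x$ and twice epi-differentiable at $\bar x$ for $0$ in the sense of Painlev\'e--Kuratowski. Then $\beta_1(f)=\beta_2(f)$, and the following statements are equivalent:

{\rm(i)} the three conditions are equivalent for every $f^Q$;

{\rm(ii)} $\dom\partial^2_Mf(\bar x,0)$ contains the hyperplane $e^\perp$ for some $e\in S_H$;

{\rm(iii)} there are $A\in\mathcal S(H)$, $e\in S_H$ and $a\ge0$ such that
$$f''_-(\bar x,0,h)=\ip{Ah}h+a\max\{\ip eh,0\}^2\quad\forall h\in H.$$
\end{coro}

\begin{proof}
On each ball, the functions $f_t$ with $t$ small are equi-Lipschitz. So twice epi-differentiability implies $f_{t_n}(u_n)\to q(u)$ for all $t_n\to0^+$ and $u_n\to u$. Rescaling \eqref{super} and passing to the limit, we get
\begin{equation}\label{superq}
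q(y)\le q(u)+\ip v{y-u}+\tfrac c2\|y-u\|^2\quad\forall u,y\in H,\ \forall v\in D(u).
\end{equation}
Take $y=(1+s)u$ and let $s\to0$ from both sides. This gives $\ip vu=2q(u)$. Since $\dom D=H$, we conclude that $\beta_1=\beta_2$.

(i)$\Rightarrow$(ii) follows from Corollary 4.1.

(ii)$\Rightarrow$(iii): By Corollary 3.1 with $Y=e^\perp$, there is $A'\in\mathcal S(H)$ such that $2q(h)-\ip{A'h}h$ depends only on $s=\ip eh$. By homogeneity, it equals $a_+s^2$ for $s\ge0$ and $a_-s^2$ for $s\le0$. Changing the sign of $e$ if necessary, assume $a_+\ge a_-$. Put $A:=A'+a_-\ip e\cdot e$ and $a:=a_+-a_-$.

(iii)$\Rightarrow$(i): Here $q$ is differentiable, so \eqref{superq} gives $D(u)=\{Au+a\max\{\ip eu,0\}e\}$. Hence \eqref{rank} holds.
\end{proof}

We end this section with examples on the role of the hypotheses. In all of them $\bar x=0$.

\medskip
\noindent{\bf Example 4.1.} Let $f(x)=x^2\sin\log|x|$ on $\R$, with $f(0)=0$. The derivative $f'(x)=x(2\sin\log|x|+\cos\log|x|)$ is Lipschitz, so $f$ is paraconcave. We have $f''_-(0,0,h)=-2h^2$, $T_M=\{(u,v):|v|\le\sqrt5|u|\}$ and $N_M=\{(0,0)\}$. Hence
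$$\beta_1(f)=-2,\qquad\beta_2(f)=\sqrt5,\qquad\beta_3(f)=+\infty.$$
Both inequalities in case (a) of Theorem 4.1 can thus be strict (compare \cite[Example 3.5]{CHNT}). The example also shows that the finite-dimensional equivalence, in the form quoted in \cite[Theorem B]{WY}, needs an additional hypothesis.

\medskip
The next example shows that, in infinite dimensions, paraconcavity and Mosco twice epi-differentiability cannot both be deleted from Theorem B. It also shows that Painlev\'e--Kuratowski convergence is not enough in case (b).

\medskip
\noindent{\bf Example 4.2.} Let $H=L^2(\R)$ and let $\phi\in C_c^\infty(\R)$ have norm one. For $\rho>0$ put $e(\rho):=\phi(\cdot-\sqrt{\log(1+1/\rho)})$. This is a smooth curve in $S_H$ with $e(\rho)\wto0$ and $\rho\|e'(\rho)\|\to0$ as $\rho\downarrow0$. For $x\ne0$ write $\rho=\|x\|$ and $s=\ip x{e(\rho)}/\rho$, and define
$$g(x):=\rho^2\sqrt[3]{s},\qquad g(0):=0.$$
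Then $g$ is continuous, $|g|\le\|\cdot\|^2$ and $\partial_pg(0)=\{0\}$. If $t_n\to0^+$ and $u_n\to u\ne0$, the values $s_n$ of $s$ at $t_nu_n$ tend to $0$. Hence $g$ is twice epi-differentiable in the sense of Painlev\'e--Kuratowski, with $g''_-(0,0,\cdot)=0$.

At a point $x$ where $s=0$, the derivative of $s$ along $e(\rho)$ is $1/\rho$, so $\partial_pg(x)=\emptyset$. Where $s\ne0$, the function $g$ is smooth and
$$\nabla g(x)=\tfrac53\sqrt[3]s\,x+\tfrac13\rho|s|^{-2/3}\Big(e(\rho)+\ip x{e'(\rho)}\frac x\rho\Big).$$
Let $t_n\to0^+$, $u_n\to u$, $v_n\wto v$ and $t_nv_n\in\partial_pg(t_nu_n)$. If $u_n=0$ infinitely often, then $(u,v)=(0,0)$. Otherwise, for large $n$,
$$v_n=\tfrac53\sqrt[3]{s_n}\,u_n+c_n\big(e(t_n\|u_n\|)+o(1)\big),\qquad c_n:=\tfrac13\|u_n\||s_n|^{-2/3}.$$
Since $\{v_n\}$ is bounded, so is $\{c_n\}$. This excludes $u\ne0$, and then gives $v=0$. Hence $T_M=\{(0,0)\}$ and $N_M=H\times H$. The same is true for $f:=g+2\|\cdot\|^2$, which therefore satisfies the last two assumptions of Theorem B. Yet $\beta_1(f)=4$, $\beta_2(f)=+\infty$ and $\beta_3(f)=-\infty$.

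\section{Applications to strict local minimizers of order two}

We now relate the preceding results to the growth of $f$ near $\bar x$.

\medskip
\noindent{\bf Definition 5.1.} {\it The point $\bar x$ is a strict local minimizer of order two for $f$ if
$$\gamma(f):=\liminf_{x\to\bar x,\ x\ne\bar x}\frac{2(f(x)-f(\bar x))}{\|x-\bar x\|^2}>0.$$}

Clearly $\gamma(f)\le\beta_1(f)$. Equality holds when $\dim H<\infty$, by compactness of $S_H$ (cf. \cite[Theorem 13.24]{RW}). So Theorem 4.2 describes all lower semicontinuous functions on $\R^m$ for which the condition of the third kind characterizes these minimizers under every quadratic perturbation. In a Hilbert space we have the following necessary conditions.

\begin{them}
Suppose that $f(x)\ge f(\bar x)+\frac\beta2\|x-\bar x\|^2$ near $\bar x$, where $\beta\ge0$. Then
\begin{equation}\label{nec}
\ip zh\ge\beta\|h\|^2\quad\forall h\in H,\ \forall z\in\hat\partial^2f(\bar x,0)(h).
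\end{equation}
If $\beta>0$ and $f$ is locally paraconcave around $\bar x$, then all three second-order optimality conditions hold.
\end{them}

\begin{proof}
The hypothesis gives $f''_-(\bar x,0,h)\ge\beta\|h\|^2$ for all $h$. Apply \eqref{sand2} and case (a) of Theorem 4.1.
\end{proof}

\noindent{\bf Remark 5.1.} The last assertion removes twice epi-differentiability and the quasi-relative interior assumption from \cite[Theorem 5.2]{WY}. Enlarging a set shrinks its Fr\'echet normal cone, so \eqref{nec} also holds for the Fr\'echet coderivatives of the Fr\'echet and limiting subdifferentials. With $\beta=0$, it therefore removes prox-regularity and finite dimensionality from \cite[Theorem 4.3]{KKMP}. The function $f$ of Example 4.2 satisfies $f\ge\|\cdot\|^2$, so $\hat\partial^2f$ cannot be replaced by $\partial^2_Mf$ in \eqref{nec}.
\medskip

A sufficient condition must also control weakly null directions, as the non-degeneracy condition of Christof and Wachsmuth \cite{CW} does. Put
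$$\gamma_0(f):=\inf\Big\{\liminf_{n\to\infty}2f_{t_n}(u_n):t_n\to0^+,\ u_n\in S_H,\ u_n\wto0\Big\}.$$

\begin{them}
If $\dom\hat\partial^2f(\bar x,0)=H$, then $\gamma(f)=\min\{\beta_j(f),\gamma_0(f)\}$ for $j=1,2,3$. Hence $\bar x$ is a strict local minimizer of order two if and only if $\gamma_0(f)>0$ and one of the three conditions holds.
\end{them}

\begin{proof}
Let $A$ be as in Proposition 3.5, so that each $\beta_j(f)$ equals $\inf_{h\in S_H}\ip{Ah}h$. Denote the minimum in the statement by $\mu$. Then $-r\le\gamma(f)\le\mu<+\infty$. Choose $t_n\to0^+$ and $u_n\in S_H$ with $2f_{t_n}(u_n)\to\gamma(f)$ and $u_n\wto u$. Proposition 3.2, with $h=-u$ and $w=-Au$, gives $y_n$ such that $\|y_n-(u_n-u)\|\to0$ and
$$\limsup_{n\to\infty}2f_{t_n}(y_n)\le\gamma(f)-\ip{Au}u\le\gamma(f)-\mu\|u\|^2.$$
We have $y_n\wto0$ and $\|y_n\|^2\to1-\|u\|^2$. It follows that
$$\liminf_{n\to\infty}2f_{t_n}(y_n)\ge\mu(1-\|u\|^2).$$
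Indeed, if $\|u\|<1$, apply the definition of $\gamma_0(f)$ to $t_n\|y_n\|$ and $y_n/\|y_n\|$. If $\|u\|=1$, use \eqref{low}. The two estimates give $\gamma(f)\ge\mu$.
\end{proof}

\noindent{\bf Example 5.1.} The term $\gamma_0(f)$ is needed even for convex functions with Lipschitz gradient. On $l^2$, with its standard basis $\{e_k\}$, let
$$f(x):=\sum_{k=1}^\infty\int_0^{x_k}\max\{-\tfrac1k,\min\{\tau,\tfrac1k\}\}\,d\tau.$$
The vector $\nabla f(x)-x$ has norm at most $\|x\|$, and its coordinates with $k\le1/\|x\|$ vanish. So $\ip h{\nabla f(x)-x}=o(\|x\|)$ for each $h$, which gives $h\in\hat\partial^2f(0,0)(h)$. By Proposition 3.5, $\beta_j(f)=1$ for $j=1,2,3$. However, $0\le f(k^{-1/2}e_k)\le k^{-3/2}$, so $\gamma(f)=\gamma_0(f)=0$.

\section{Conclusions}

The comparison of the three second-order optimality conditions rests on the translation inequality \eqref{trans}. Under the domain condition \eqref{dom}, it gives equal best constants as soon as the function is locally paraconcave or Mosco twice epi-differentiable, or the space is finite-dimensional. It also yields exact criteria for the equivalence under all quadratic perturbations, valid for all locally paraconcave functions on a Hilbert space and all lower semicontinuous functions on $\R^m$. For general functions in infinite dimensions, Theorem 4.2 still assumes property (R) and an interiority condition, and we have not determined whether the latter can be removed.

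\end{document}
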